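\documentclass[prx,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tauhp}{\tau_{\mathrm{hp}}}

\begin{document}

\title{External input sets the state of homeostatic branching networks\\ with weak synapses on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homeostatic plasticity is thought to let external input select the collective state of a neural network. Mean-field theory predicts that an input rate $h$ and a target rate $r$ produce a branching process with parameter $m=1-h/r$, so that weak, sustained stimulation should remove the bursts of neuronal cultures. The derivation assumes self-averaging wiring, uncorrelated input, and synapses that have already settled. We prove the prediction for the plastic, stochastic, excitatory branching network on an arbitrary directed graph, from any initial condition, with errors that do not depend on network size. We require that every neuron receive input, at most half of its target rate, and that the input have finite memory. Single synapses, input correlations and homeostatic updates must be small compared with a power of $h/r$. Then, averaged over time, all but a small fraction of each neuron's spikes coincide with those of a subcritical multitype branching process, and population bursts carry a negligible share of the activity. The proof shows that homeostasis bounds the harmonic mean of each synaptic gain from below, while input bounds geometric means from above. A qualitative version allows stimulation of only part of the network. For fixed synapses of any strength and independent input, we also prove that the mean-field autocorrelation time is an exact upper bound on every graph.
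\end{abstract}

\maketitle

\section{Introduction}

Cultured neurons tend to fire in network-wide bursts~\cite{wagenaar2006}, while cortical recordings show ongoing activity that is well described by a slightly subcritical branching process~\cite{wilting2018}. Neurons also scale their incoming synapses to hold their firing rate near a target~\cite{turrigiano1998}. Zierenberg, Wilting and Priesemann~\cite{zwp} connected these observations. If input supplies a rate $h$ and homeostasis enforces a rate $r$, recurrence has to supply the rest. This fixes the branching parameter and the autocorrelation time (in time steps) at
\begin{equation}\label{eqLaw}
 m=1-h/r,\qquad \tau=-1/\ln(1-h/r).
\end{equation}
They confirmed this law numerically on three random topologies, found bursts at very low input, and proposed weak long-term stimulation as a way to make cultures behave like cortex. They expected the qualitative picture to extend to other graphs and to correlated input, but noted that their theory needs self-averaging networks and uncorrelated input.

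This extension matters because an experimenter does not know the wiring. It is also not obvious. Each neuron runs its own integral controller, and every controller disturbs all those downstream. Such feedback can destabilize recurrent networks~\cite{buonomano2005,harnack2015}, and near criticality it can sustain stochastic oscillations with very large avalanches~\cite{bonachela2009,kinouchi2019}. Existing analyses simplify the problem in different ways. Kossio \textit{et al.}~\cite{kossio2018} obtained $m=1-h/r$ for symmetric linear Hawkes networks, assuming stationarity and neglecting fluctuations of the couplings. Harnack \textit{et al.}~\cite{harnack2015} gave stability conditions for deterministic rate models. The effect of coalescence, in which several causes produce one spike, was calculated for fixed, annealed connectivity in Ref.~\cite{coalescence}. We know of no proof that the spiking network with ongoing plasticity finds the state~\eqref{eqLaw} on a general graph.

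Here we give such a proof for weak synapses, slow plasticity and weakly correlated input of finite memory (Theorem~\ref{thMain}). The graph need not be random, symmetric, connected or well mixing. Its size does not enter, so the homeostatic timescale does not have to grow with the number of neurons. Weights, targets and input rates may be heterogeneous.

We draw three further conclusions. (1) Under these conditions, stimulation suppresses population bursts on every graph (Corollary~\ref{corBursts}). (2) For the mean-field state to be reached, it suffices to stimulate a subset of neurons from which the rest of the network is activated in a bounded mean number of steps (Theorem~\ref{thLocal}). (3) For fixed synapses of any strength and independent input, no wiring yields a longer relaxation time than~\eqref{eqLaw} (Theorem~\ref{thStatic}).

\section{Model}

We use the model of Ref.~\cite{zwp} with general weights, targets and input. Time is counted in steps, and rates are probabilities per step.

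\subsection{Branching network}

There are $N$ neurons with states $s_{j,t}\in\{0,1\}$ and scaling factors $\alpha_{j,t}\ge0$. The fixed weight from $i$ to $j$ is $w_{ij}\ge 0$, and each neuron has at least one presynaptic partner. Let $U_{ij,t}$ be independent and uniform on $[0,1]$. Then
\begin{equation}\label{eqNet}
 s_{j,t+1}=1\iff \xi_{j,t+1}=1,\ \text{ or }\ s_{i,t}=1\text{ and }U_{ij,t+1}<w_{ij}\alpha_{j,t}\text{ for some }i .
\end{equation}

The input spikes $\xi_{j,t}\in\{0,1\}$ are independent of the $U_{ij,t}$. Their joint law is arbitrary, subject to three conditions with an integer $\ell\ge1$ and a number $q\le 1$:
\begin{itemize}
\item[(I1)] $\Pb(\xi_{j,t}=1)=h_j$.
\item[(I2)] For each $t$, the input up to time $t$ is independent of the input from time $t+\ell$ onward.
\item[(I3)] $\Pb(\xi_{j,t}=1,\ \xi_{i,t'}=1)\le q\,h_j$ whenever $(i,t')\ne(j,t)$.
\end{itemize}
Independent input has $\ell=1$ and $q=\max_j h_j$. Shared sources, traveling waves and weak pulses can also satisfy these conditions.

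\subsection{Homeostatic plasticity}

Neuron $j$ has a target rate $r_j\in(0,1)$. We assume $h_j\le r_j/2$, so that we are outside the input-driven regime of Ref.~\cite{zwp}. The scaling factors follow
\begin{equation}\label{eqRule}
 \alpha_{j,t+1}=\Big[\alpha_{j,t}+\frac{r_j-\bar s_{j,t}}{\tauhp}\Big]_+ .
\end{equation}
Here $\bar s_{j,t}$ is a fixed convex combination of $s_{j,t},\dots,s_{j,t-\ell+1}$. The original rule has $\bar s_{j,t}=s_{j,t}$. Initial states and scaling factors are arbitrary.

Let $\F_t$ contain all randomness up to time $t$. We write $\av{X}$ for the limit of $T^{-1}\sum_{t\le T}\E X_t$ along any sequence $T\to\infty$ on which the countably many averages used below converge. Every sequence has such a subsequence. Our upper bounds on $\av X$ are therefore bounds on the limit superior, and no ergodicity is assumed.

\section{Results}

\subsection{Mean-field solution}

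The mean-field scaling factors and transmission probabilities are
\begin{equation}\label{eqStar}
 \alpha_j^*=\frac{r_j-h_j}{\sum_i w_{ij}r_i},\qquad p_{ij}=w_{ij}\alpha_j^*,
 \qquad\text{so that}\qquad r_j=h_j+\sum_i r_i\,p_{ij}.
\end{equation}
They define a multitype branching process with immigration, with $Z_{j,0}=0$ and
\begin{equation}\label{eqZ}
 Z_{j,t+1}=\xi_{j,t+1}+\sum_i\sum_{\nu=1}^{Z_{i,t}}\one\{U^{\nu}_{ij,t+1}<p_{ij}\}.
\end{equation}
Here $U^1=U$, and $U^2,U^3,\dots$ are independent copies. Thus $Z$ shares its input and synaptic noise with the network, but has neither plasticity nor coalescence.

Put $M=(p_{ij})$, $\delta_j=h_j/r_j$ and $Q_{ji}=r_ip_{ij}/r_j$. The entry $Q_{ji}$ is the fraction of spikes of $Z$ at $j$ that are caused by $i$, and $\sum_iQ_{ji}=1-\delta_j$. If $Q^n\to0$, then $\E Z_{j,t}\to r_j$. If all $\delta_j$ equal $h/r$, then $Q$ and $M$ have spectral radius $1-h/r$ on every graph, which is~\eqref{eqLaw}.

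We call $a_{j,t}=\alpha_{j,t}/\alpha_j^*$ the gain of neuron $j$, and define
\begin{equation}\label{eqPar}
 \Lambda=\frac{r_{\max}}{h_{\min}},\qquad p=\max_{i,j}p_{ij},\qquad
 \gamma=\max_j\frac{1}{\alpha_j^*\tauhp},\qquad
 \varepsilon=p+q+\gamma\,(\ell+|\ln\gamma|).
\end{equation}
A gain changes by at most $\gamma$ per step. Below, $C$ denotes absolute constants.

\begin{theorem}\label{thMain}
There is an absolute constant $C$ with the following property. Suppose that $0<h_j\le r_j/2$ for all $j$, that the input satisfies (I1)--(I3), and that $\Lambda^2\varepsilon\le1/C$. Then for every $N$, every wiring, every initial condition and every neuron $j$,
\begin{align}
 \av{\min\{(a_j-1)^2,1\}}&\le C\Lambda^2\varepsilon,\label{eqGain}\\
 \av{|s_j-Z_j|}&\le \eta\, r_j,\qquad \eta=C\sqrt{\Lambda^3\varepsilon}.\label{eqSpikes}
\end{align}
\end{theorem}

The error in~\eqref{eqSpikes} is relative to the firing rate, so the statement remains informative however sparse the activity is. In the setting of Ref.~\cite{zwp}, with $w_{ij}\in\{0,1\}$ and in-degrees between $k_{\min}$ and $k_{\max}$, we have $\Lambda=r/h$, $p\le1/k_{\min}$, $q=h$ and $\gamma\le2/\tau'$, where $\tau'=\tauhp/k_{\max}$.

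Equation~\eqref{eqStar} alone cannot give this result, because a bursting network also meets its targets on average. We use two opposite inequalities. Homeostasis forces $\av{1/a_j}\lesssim1$. The input forces $\av{\ln a}\lesssim0$ along causal chains, since otherwise it would be amplified beyond the target. As $\ln a+1/a-1$ is positive except at $a=1$, the gains have to stay near $1$.

\subsection{Homeostasis bounds the harmonic mean}

The first inequality needs neither weak synapses nor positive input. Set $g=2\ell\gamma$.

\begin{lemma}\label{lemHarm}
If $g\le1/8$, then every neuron satisfies
\begin{equation}
 \av{s_j}\le(1+8g)\,r_j,\qquad \av{\frac1{a_j+6g}}\le1+8g .
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the time-dependent variables. Write~\eqref{eqRule} as
\[
 a_{t+1}-a_t=\frac{r_j-\bar s_t+c_t}{\alpha_j^*\tauhp},
\]
where $c_t\in[0,1]$ vanishes unless $a_{t+1}=0$. Since $a_t\ge0$, summation gives $\av{s_j}\le r_j+\av c$.

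Let $x_t=a_t+4g$. By concavity, $\ln x_{t+1}-\ln x_t\ge(x_{t+1}-x_t)/x_{t+1}$. The left side averages to zero, because $4g\le x_t\le x_0+\gamma t$. Hence
\begin{equation}\label{eqLog}
 r_j\av{1/x}+\frac{\av c}{4g}\le\av{\bar s_t/x_{t+1}}.
\end{equation}
We have $s_t\le\xi_t+R_t$, where $R_t$ counts the successful transmissions to $j$ at time $t$, and
\[
 \E[R_t\mid\F_{t-1}]\le a_{t-1}\sum_ip_{ij}s_{i,t-1}.
\]
For $0\le n<\ell$, the bound on the step size gives $x_{t+1}\ge x_{t-n-\ell}-g$ and $x_{t+1}\ge a_{t-n-1}+3g$. Use the first bound for $\xi_{t-n}$, which is independent of $x_{t-n-\ell}$, and the second for $R_{t-n}$. With $\sigma=\max_i\av{s_i}/r_i$, the right side of~\eqref{eqLog} is then at most
\[
 h_j\av{1/(x-g)}+\sum_ip_{ij}\av{s_i}\le h_j\av{1/(x-g)}+\sigma(r_j-h_j).
\]
Because $h_j\le r_j-h_j$ and $x\ge4g$,
\[
 \frac{r_j}{x}-\frac{h_j}{x-g}\ge(r_j-h_j)\Big(\frac2x-\frac1{x-g}\Big)\ge\frac{r_j-h_j}{x+2g}.
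\]
It follows that $\av{1/(a_j+6g)}\le\sigma$ and $\av c\le4g\sigma r_j$. The latter holds for every $j$, so $\sigma\le1+4g\sigma$, and therefore $\sigma\le1+8g$.
\end{proof}

To use this bound, we freeze the gains over a window of $L\ge1$ steps. Define
\begin{equation}\label{eqHat}
 b=(12\ell+L)\gamma,\qquad \hat a_{j,t}=\min\{[a_{j,t}-b]_+,4\},\qquad
 \check a_{j,t}=\max\{\hat a_{j,t},b^2\},\qquad d_j=\av{(\hat a_j-1)^2}.
\end{equation}
The true gain stays at or above $\hat a_{j,t}$ from time $t$ to time $t+\ell+L$. Also,
\begin{equation}\label{eqD}
 \av{\min\{(a_j-1)^2,1\}}\le2d_j+2b^2 .
\end{equation}

\begin{lemma}\label{lemGeo}
If $b\le1/100$, then $\av{\ln\check a_j}\ge d_j/50-9b$.
\end{lemma}

\begin{proof}
We claim that for all $a\ge0$,
\begin{equation}\label{eqPoint}
 \ln\check a+\frac{1+6b}{a+b}-1\ge\frac{(\hat a-1)^2}{50}-b .
\end{equation}
For $a\le2b$, the left side is at least $2\ln b+1/(3b)-1\ge1$. For $a\ge4+b$, it is at least $\ln4-1>9/50$. In between, put $z=a+b=\hat a+2b$, so that $z\le3\hat a$ and $z\le5$. Then $\ln\hat a\ge\ln z-6b/z$, and the left side is at least
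\[
 \ln z+\frac1z-1=\int_1^z\frac{y-1}{y^2}\,dy\ge\frac{(z-1)^2}{50}\ge\frac{(\hat a-1)^2-4b}{50}.
\]
This proves~\eqref{eqPoint}. Since $b\ge6g$, Lemma~\ref{lemHarm} gives $(1+6b)\av{1/(a_j+b)}\le1+8b$. Now average~\eqref{eqPoint}.
\end{proof}

\subsection{Input bounds the geometric mean}\label{secGeo}

Label the times $t+\ell,\dots,t+\ell+L$ by $n=0,\dots,L$. For $v\in[0,4]^N$, the \emph{frozen network with gains $v$} is silent before this window. Inside the window it follows~\eqref{eqNet}, with the same $\xi$ and $U$ and with transmission probabilities $v_jp_{ij}$. The randomness it uses is independent of $\F_t$. Induction over $n$ gives two comparisons:
\begin{itemize}
\item[(F1)] For $v_j=\hat a_{j,t}$, every frozen spike is a spike of the plastic network.
\item[(F2)] For $v_j=\min\{\hat a_{j,t},1\}$, every frozen spike has both $s=1$ and $Z\ge1$.
\end{itemize}

The next lemma controls coalescence on any graph, even if the frozen network is supercritical. It is proved in Appendix~\ref{appCoal}. Put $\beta=16\Lambda(p+q)$.

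\begin{lemma}\label{lemCoal}
Let all $h_j>0$ and $p+q\le1/8$. There are continuous functions $u_{j,n}$ of $v$, with $u_{j,-1}=0$, such that for $0\le n\le L$ the frozen network spikes at $(j,n)$ with probability at least $r_ju_{j,n}$, and
\begin{equation}\label{eqRec}
 u_{j,n}\ge\frac{V}{1+\beta V},\qquad V=\delta_j+v_j(Qu_{n-1})_j .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thMain}]
Take $L=\lceil\Lambda|\ln\gamma|\rceil$. Then $b,\beta\le C\Lambda\varepsilon$, so the hypothesis ensures $b\le\min\{1/100,1/\Lambda\}$ and $\beta\le1$. Since $\delta_j\ge1/\Lambda$, we have componentwise
\begin{equation}\label{eqQ}
 \sum_{n\ge0}Q^n\one\le\Lambda,\qquad Q^L\one\le\gamma .
\end{equation}

\emph{Gains.} Evaluate $u_{j,n}$ at $v=\hat a_t$. By (F1) and Lemma~\ref{lemHarm}, $\av{u_{j,n}}\le1+8g\le2$. By~\eqref{eqRec}, $u_{j,n}\ge1/(2\Lambda)$ for $n\ge0$.

For $n\ge1$, write $V=\delta_j+(1-\delta_j)\hat a_jS$, where $S=(Qu_{n-1})_j/(1-\delta_j)$ is a convex combination of the $u_{i,n-1}$. Thus $\av S\le2$ and $\av V\le8$. Replacing $\hat a_j$ by $\check a_j$ increases $V$ by at most $b^2S\le bSV$. Using concavity of the logarithm twice,
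\[
 \ln V\ge(1-\delta_j)\ln(\check a_jS)-bS\ge(1-\delta_j)\ln\check a_j+(Q\ln u_{n-1})_j-bS .
\]
The logarithm has turned the product of gain and presynaptic activity into a sum, so their correlation plays no role. Lemma~\ref{lemGeo} and $\delta_j\le1/2$ yield
\begin{equation}\label{eqStep}
 \av{\ln V}\ge\big(Q\av{\ln u_{n-1}}\big)_j+\frac{d_j}{100}-11b .
\end{equation}
By~\eqref{eqRec}, $\ln u_{j,n}\ge\ln V-\beta V$. The vectors $y_n=\av{\ln u_n}$ therefore satisfy
\[
 y_n\ge Qy_{n-1}+d/100-(11b+8\beta)\one\qquad(1\le n\le L),
\]
with $y_0\ge-\ln(2\Lambda)$ and $y_L\le8g$. Iterating and using~\eqref{eqQ}, we obtain
\begin{equation}\label{eqSum}
 \sum_{n<L}(Q^nd)_j\le100\big[8g+\gamma\ln(2\Lambda)+\Lambda(11b+8\beta)\big]\le C\Lambda^2\varepsilon .
\end{equation}
The term $n=0$, together with~\eqref{eqD}, proves~\eqref{eqGain}.

\emph{Spikes.} Now evaluate $u_{j,n}$ at $v_j=\min\{\hat a_{j,t},1\}$, and put $e_{j,n}=[1-u_{j,n}]_+$. In~\eqref{eqRec} we have $V\ge v_j-(Qe_{n-1})_j$ and $V/(1+\beta V)\ge\min\{V,1\}-\beta$. Hence
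\[
 e_{j,n}\le(Qe_{n-1})_j+|\hat a_j-1|+\beta .
\]
Iterate from $e_0\le1$ and average. The Cauchy--Schwarz inequality, \eqref{eqQ} and~\eqref{eqSum} give
\[
 \av{e_{j,L}}\le\gamma+\Lambda\beta+\Big[\Lambda\sum_{n<L}(Q^nd)_j\Big]^{1/2}\le C\sqrt{\Lambda^3\varepsilon}.
\]
By (F2), $\av{\min\{s_j,Z_j\}}\ge r_j(1-\av{e_{j,L}})$. Finally, $|s-Z|=s+Z-2\min\{s,Z\}$, while $\av{s_j}\le(1+8g)r_j$ and $\av{Z_j}=r_j$. This proves~\eqref{eqSpikes}.
\end{proof}

\subsection{Reverberation without bursts}

Theorem~\ref{thMain} transfers properties of $Z$ to the plastic network. We record two that are used to classify recordings: the share of spikes in bursts, and the multistep regression law of Ref.~\cite{wilting2018}.

\begin{corollary}\label{corBursts}
Assume the hypotheses of Theorem~\ref{thMain}.

(i) Let $B$ be any nonempty set of neurons, $A_t=\sum_{j\in B}s_{j,t}$ and $0<\vartheta\le1$. Then
\[
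 \frac{\av{A\,\one\{A\ge\vartheta|B|\}}}{\sum_{j\in B}r_j}\le2\eta+\frac4\vartheta\Big[\frac1{|B|}+\Lambda(p+q)\Big].
\]

(ii) Suppose also that $\ell=1$ and $\delta_j=1-m$ for all $j$. Let $\pi$ be a probability vector with $\pi Q=m\pi$, and let $Y_t=\sum_j\pi_js_{j,t}/r_j-1$. Then for every lag $n\ge 0$,
\[
 \av{\big|\E[Y_{t+n}\mid\F_t]-m^nY_t\big|}\le2\eta .
\]
\end{corollary}

\begin{proof}
Let $A'$ and $Y'$ be the same quantities formed from $Z$.

(i) Distinguishing $A'\le A/2$ from $A'>A/2$ gives
\[
 A\,\one\{A\ge\vartheta|B|\}\le2|A-A'|+\frac{4A'^2}{\vartheta|B|}.
\]
To bound $\E A'^2$, count ordered pairs of simultaneous spikes of $Z$, and fix the ancestral line of the first. The line of a different spike either starts at another input spike or branches off the first line. At each neuron and time, these alternatives have conditional probability at most $q$ and $p$. The expected number of second spikes at $j$ is therefore at most $(p+q)\sum_{n\ge0}\sum_i(M^n)_{ij}$. The double sum is at most $\Lambda$, because $r_j=\sum_{n\ge0}\sum_ih_i(M^n)_{ij}$. Thus $\E A'^2\le[1+|B|\Lambda(p+q)]\,\E A'$, and~\eqref{eqSpikes} completes the proof.

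(ii) Equation~\eqref{eqZ} gives $\E[Y'_{t+n}\mid\F_t]=m^nY'_t$ exactly, and $\av{|Y-Y'|}\le\eta$.
\end{proof}

\subsection{Partial stimulation and dense networks}

Electrodes and opsins reach only some neurons. To allow $h_j=0$, we replace $\Lambda$ by
\[
 \Theta=\max_j\sum_{n\ge0}(Q^n\one)_j .
\]
This is the largest mean number of spikes in the causal chain that leads from the input to a spike of $Z$.

\begin{theorem}\label{thLocal}
For all finite $\Theta_0,\rho$ and all $\eta_0>0$ there is $\varepsilon_0>0$ with the following property. Suppose that $0\le h_j\le r_j/2$, that (I1)--(I3) hold, and that $\Theta\le\Theta_0$, $r_{\max}/r_{\min}\le\rho$ and $\varepsilon\le\varepsilon_0$. Then for every $N$, wiring, initial condition and neuron,
\[
 \av{\min\{(a_j-1)^2,1\}}\le\eta_0,\qquad\av{|s_j-Z_j|}\le\eta_0\,r_j .
\]
\end{theorem}

The proof is in Appendix~\ref{appLocal}. As an example, take equal targets and weights, and stimulate a set of neurons at rate $h$. If every neuron receives at least a fraction $f$ of its synapses from this set, then $\Theta\le1+r/(fh)$.

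Reference~\cite{zwp} argued that the mean-field state requires $h/r\gg1/\tau'$, that is, $\Lambda\gamma\ll1$. Theorem~\ref{thMain} asks for slower plasticity. When the other two sources of error are negligible, the original criterion is sufficient on every graph (Appendix~\ref{appDense}).

\begin{theorem}\label{thDense}
Let all input spikes be independent, $\ell=1$ and $0<h_j\le r_j/2$. Put $\varepsilon'=\gamma+r_{\max}+p/h_{\min}$ and $\phi_{j,t}=\Pb(s_{j,t}=1\mid\F_{t-1})/r_j$. If $\Lambda\varepsilon'\le1/C$, then for every $N$, wiring, initial condition and neuron,
\[
 \av{\min\{(a_j-1)^2,1\}}+\av{\phi_j-1-\ln\phi_j}\le C\Lambda\varepsilon' .
\]
\end{theorem}

In this regime the instantaneous firing probability of each neuron is close to its target most of the time.

\subsection{Autocorrelation time at any synaptic strength}

With strong synapses, coalescence invalidates~\eqref{eqStar}. One half of the law~\eqref{eqLaw} nevertheless survives exactly. In this subsection plasticity is switched off and the $p_{ij}\in[0,1]$ are arbitrary. The input spikes are independent, with $0<h_j<1$, and $r_j$ denotes the actual stationary rate. We define $\delta_j$, $p$ and $\Lambda$ from these quantities as before. This covers every configuration of synapses at which the homeostatic targets are met.

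\begin{theorem}\label{thStatic}
In this setting, let $\lambda$ be the largest modulus of the eigenvalues of the $2^N\times2^N$ transition matrix, apart from the simple eigenvalue $1$. Then
\begin{equation}\label{eqSpec}
 (1-\delta_{\max})(1-r_{\max}-\Lambda p)\le\lambda\le1-\delta_{\min}.
\end{equation}
In the stationary state, $\mathrm{Cov}(s_{i,0},s_{j,t})\le(1-r_i)\,r_j\,(1-\delta_{\min})^t$ for all $i,j$ and $t\ge0$.
\end{theorem}

The proof is in Appendix~\ref{appStatic}. The bounds are useful at realistic parameters. Take steps of $1$\,ms, rates of $1$\,Hz, an input fraction of $2\%$ and $p=10^{-4}$. Then the relaxation time $-1/\ln\lambda$ lies between $38$ and $50$\,ms, whatever the wiring.

\section{Discussion}

We have shown that the mean-field state of Ref.~\cite{zwp} does not rely on self-averaging wiring. With weak synapses, slow plasticity and weakly correlated input, local homeostasis finds this state on every graph. The wiring still shapes individual avalanches, because it enters the process $Z$. For a uniform input fraction, it does not affect the distance of $Z$ from criticality.

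The proof also explains why input stabilizes the network. Homeostasis keeps the harmonic mean of a gain from falling below its mean-field value. Any fluctuation then raises the geometric mean, which governs amplification along causal chains. Input starts such chains at all times, so large fluctuations would push the rates above target. The argument never has to identify an attractor or to wait for the whole network to mix, which is why it is uniform in $N$.

Several ingredients have precedents. The rate balance~\eqref{eqStar} is that of Refs.~\cite{zwp,kossio2018}. Bounding amplification by a geometric mean of gains is the idea behind inequalities for principal eigenvalues by Friedland and Karlin~\cite{friedland1975} and by Donsker and Varadhan~\cite{donsker1975}. Lemma~\ref{lemCoal} uses a ghost field in the manner of Aizenman and Barsky~\cite{aizenman1987}, and Theorem~\ref{thStatic} uses the standard duality for additive processes~\cite{griffeath1979}.

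Two consequences concern experiments. First, in the setting of Theorem~\ref{thStatic} with a uniform input fraction, a measured timescale $\tau$ implies $h/r\le1-e^{-1/\tau}$. Estimates obtained from~\eqref{eqLaw} are thus upper bounds on any wiring. Second, the pattern of stimulation matters. If all neurons are stimulated simultaneously, the mean-field synapses produce a rate of order at most $h\ln(r/h)$, far below the target (Appendix~\ref{appSync}). Some restriction on input correlations is therefore needed for~\eqref{eqLaw}.

Our results have limits. We have not optimized $C$ or the powers of $\Lambda$, and Theorem~\ref{thMain} gives no numerical guarantee at the parameters simulated in Ref.~\cite{zwp}. It concerns long-time averages, so it neither bounds transients nor excludes rare bursts. We do not treat the bursting regime itself, or ongoing plasticity with strong synapses. Finally, the proofs use that all synapses are excitatory and act independently. In homeostatic networks of excitatory and inhibitory integrate-and-fire neurons, long timescales can instead arise from bistability~\cite{cramer2023}. By Theorem~\ref{thStatic}, a timescale longer than~\eqref{eqLaw}, measured with fixed synapses and known independent input, would rule out every branching network as a model, regardless of its wiring.

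\appendix

\section{Coalescence on an arbitrary graph}\label{appCoal}

We use Harris' inequality~\cite{harris1960}: for independent binary variables, two increasing events, or two decreasing events, are nonnegatively correlated. Consequently, an increasing and a decreasing event are nonpositively correlated.

\begin{proof}[Proof of Lemma~\ref{lemCoal}]
Consider the vertices $(j,n)$ with $0\le n\le L$. The edge from $(i,n-1)$ to $(j,n)$ is open with probability $v_jp_{ij}\le4p$, independently of the other edges and of the input. The \emph{cluster} of a vertex is the set of vertices with an open path to it, including the vertex itself. The frozen network spikes at a vertex exactly when its cluster contains an input spike.

\emph{Replacing the input by independent marks.} Let $\kappa=8(p+q)/h_{\min}$. Mark each vertex $(j,n)$ independently with probability $1-e^{-\kappa h_j}$, which is at least $4p$. Let $x_{j,n}$ be the probability that the cluster of $(j,n)$ contains a mark, and put $x_{j,-1}=0$ and $u_{j,n}=x_{j,n}/(\kappa r_j)$.

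For a fixed vertex set $D$, let $h(D)$ be the sum of its input rates. By (I3), the number of input spikes in $D$ has second moment at most $h(D)(1+q|D|)$. Moreover $q|D|\le\kappa h(D)/2$. The Cauchy--Schwarz inequality gives
\[
 \Pb(D\text{ contains an input spike})\ge\frac{h(D)}{1+\kappa h(D)/2}\ge\frac{1-e^{-\kappa h(D)}}{\kappa}.
\]
Averaging over the cluster shows that the spike probability is at least $x_{j,n}/\kappa=r_ju_{j,n}$.

\emph{The recursion.} Fix $(j,n)$ and write $x=x_{j,n}$. A \emph{cause} is a mark at $(j,n)$, or an open edge into $(j,n)$ from a vertex whose cluster contains a mark. The probability of at least one cause is $x$. The mark is the only cause with probability $(e^{\kappa h_j}-1)(1-x)\ge\kappa h_j(1-x)$.

Now let $e$ be the edge from $(i,n-1)$. Order the paths that end in $(i,n-1)$, including the path of length zero. Call a path successful if it is open and its first vertex is marked. Let $E_\omega$ be the event that $\omega$ is the first successful path, so that $\sum_\omega\Pb(E_\omega)=x_{i,n-1}$.

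Let $D$ be the cluster of $(j,n)$ after the vertices of $\omega$ are deleted. Let $F_\omega$ be the event that some vertex of $D$ is marked or receives an open edge other than $e$ from $\omega$. Any cause other than $e$ implies $F_\omega$: the corresponding path from a mark either avoids $\omega$, or enters $D$ after its last visit to $\omega$.

The set $D$ contains a mark with probability at most $x$. The path $\omega$ has at most one vertex at each time, so each vertex of $D$ has at most one edge coming from $\omega$. Given $D$, these edges are independent, and each is no more likely to be open than its endpoint is to be marked. Hence $\Pb(F_\omega)\le2x$.

The event $F_\omega$ is increasing and does not depend on the edges or marks of $\omega$. Given that $\omega$ is successful, $E_\omega$ is decreasing in the remaining variables. By Harris' inequality, $\Pb(E_\omega\cap F_\omega)\le2x\,\Pb(E_\omega)$. Neither event depends on $e$. Summing over $\omega$, the edge $e$ is the only cause with probability at least $v_jp_{ij}x_{i,n-1}(1-2x)$.

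Adding these disjoint possibilities gives $x\ge y(1-2x)$, where
\[
 y=\kappa h_j+v_j\sum_ip_{ij}x_{i,n-1}=\kappa r_jV .
\]
Thus $x\ge y/(1+2y)$. Since $2\kappa r_j\le\beta$, this is~\eqref{eqRec}.
\end{proof}

\section{Partial stimulation}\label{appLocal}

\begin{proof}[Proof of Theorem~\ref{thLocal}]
Fix $L\ge4\Theta_0$ and use the definitions~\eqref{eqHat}. We write $o(1)$ for terms that vanish as $\varepsilon\to0$ at fixed $L$ and $\rho$, uniformly in everything else. Lemmas~\ref{lemHarm} and~\ref{lemGeo} and the comparisons (F1) and (F2) do not need $h_j>0$.

Start a random walk at $X_0=j$. From neuron $l$, it moves to $i$ with probability $Q_{li}$ and stops with probability $\delta_l$. Let $\zeta$ be its number of moves, and let $\mathbf E$ and $\mathbf P$ refer to this walk. Then $\mathbf E\zeta\le\Theta_0$ and $\mathbf P(\zeta>L)\le\Theta_0/L$.

For frozen gains $v$, let $W$ count the open paths in the window from an input spike to $(j,L)$. By the definition of $Q$,
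\[
 \E W=r_j\,\mathbf E\Big[\one\{\zeta\le L\}\prod_{n<\zeta}v_{X_n}\Big]\le4^Lr_j .
\]
To bound $\E[W(W-1)]$, condition on one path being counted, and build a second path backward from $(j,L)$. Each step has total weight at most $1+4\rho$, because $\sum_ip_{il}\le\rho$ and at most one incoming edge is known to be open. If the second path starts at a different vertex, its input spike costs a factor of at most $q$. Otherwise it contains a new edge that leaves the first path, and that step has weight at most $4p$. Hence
\[
 \E[W(W-1)]\le(L+1)(1+4\rho)^L(q+4p)\,\E W .
\]
Since $\Pb(W\ge1)\ge\E W-\E[W(W-1)]$, the frozen spike probability is at least $\E W-o(1)\,r_j$.

Take $v=\hat a_t$. Replacing $\hat a$ by $\check a$ changes the product by $o(1)$, and $\prod\check a\ge1+\sum\ln\check a$. By (F1) and Lemmas~\ref{lemHarm} and~\ref{lemGeo},
\[
 1+o(1)\ge\mathbf P(\zeta\le L)+\frac{\Delta}{50},\qquad
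 \Delta=\mathbf E\Big[\one\{\zeta\le L\}\sum_{n<\zeta}d_{X_n}\Big].
\]
Thus $\Delta\le50\Theta_0/L+o(1)$. As $\mathbf P(1\le\zeta\le L)\ge1/4$, we also have $d_j\le4\Delta$.

Next take $v=\min\{\hat a_t,1\}$, for which $\prod v\ge1-\sum|\hat a-1|$. By (F2) and the Cauchy--Schwarz inequality,
\[
 \av{\min\{s_j,Z_j\}}/r_j\ge1-\Theta_0/L-\sqrt{\Theta_0\Delta}-o(1).
\]
Also $\av{Z_j}=r_j$, because $\Theta<\infty$, and $\av{s_j}\le(1+o(1))r_j$. Choose first $L$ large and then $\varepsilon_0$ small. Both claims follow, by~\eqref{eqD} and by $|s-Z|=s+Z-2\min\{s,Z\}$.
\end{proof}

\section{Dense networks}\label{appDense}

\begin{proof}[Proof of Theorem~\ref{thDense}]
Use~\eqref{eqHat} with $L=1$, so that $b=13\gamma\le\min\{1/100,1/\Lambda\}$. Let
\[
 X=\delta_j+\hat a_{j,t}\sum_i\frac{p_{ij}s_{i,t}}{r_j}.
\]
Then $r_j\phi_{j,t+1}\ge1-e^{-r_jX}\ge r_jX/(1+r_jX)$, so $\ln\phi_{j,t+1}\ge\ln X-r_jX$.

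Given $\F_{t-1}$, the gain $\hat a_{j,t}$ is known and the $s_{i,t}$ are independent. So $X$ has conditional mean $V=\delta_j+\hat a_{j,t}(Q\phi_t)_j$ and conditional variance at most $4pV/r_j$. Since $X\ge\delta_j$,
\[
 \ln\frac XV\ge1-\frac VX\ge\frac{X-V}{V}-\frac{(X-V)^2}{\delta_jV},
\]
and therefore $\av{\ln X}\ge\av{\ln V}-4p/h_j$.

Lemma~\ref{lemHarm} gives $\av{\phi_i}\le1+8g\le2$, and $\phi_i\ge\delta_i$. The derivation of~\eqref{eqStep} thus applies with $\phi_t$ in place of $u_{n-1}$. For $y=\av{\ln\phi}$ it gives $y\ge Qy+d/100-C\varepsilon'\one$. Iterating, $y_j\ge d_j/100-C\Lambda\varepsilon'$. Hence
\[
 \av{\phi_j-1-\ln\phi_j}+d_j/100\le8g+C\Lambda\varepsilon' .
\]
Both terms on the left are nonnegative, and~\eqref{eqD} completes the proof.
\end{proof}

\section{Relaxation with fixed synapses}\label{appStatic}

\begin{proof}[Proof of Theorem~\ref{thStatic}]
The functions $H_B(s)=\prod_{j\in B}(1-s_j)$, indexed by sets $B$ of neurons, form a basis, with $H_\emptyset=1$. Let $K(B,B')$ be the probability that, in one step, $B$ receives no input and $B'$ is the set of neurons with an open edge into $B$. Then
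\[
 \E[H_B(s_{t+1})\mid s_t]=\sum_{B'}K(B,B')H_{B'}(s_t).
\]
The spectrum therefore consists of $1$ and the spectrum of the nonnegative matrix $K_0$ obtained by restricting $K$ to nonempty sets.

\emph{Upper bound.} Let $f(B)=1-\E H_B$ in the stationary state. It is positive for $B\ne\emptyset$, and stationarity gives
\[
 (K_0f)(B)=f(B)-\Big[1-\prod_{j\in B}(1-h_j)\Big].
\]
The stationary state is an increasing function of past inputs and edges. By Harris' inequality, $f(B)\le1-\prod_B(1-r_j)$. For any numbers $c_j\ge0$,
\begin{equation}\label{eqConc}
 z\mapsto1-\prod_j[1-zc_j]_+\quad\text{is concave on }[0,\infty)\text{ and vanishes at }0,
\end{equation}
because a product of nonnegative, decreasing, convex functions is convex. Since $h_j\ge\delta_{\min}r_j$, it follows that $1-\prod_B(1-h_j)\ge\delta_{\min}f(B)$. Thus $K_0f\le(1-\delta_{\min})f$, which bounds the spectral radius $\lambda$ of $K_0$. Furthermore,
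\[
 \mathrm{Cov}(s_{i,0},s_{j,t})=\sum_{B\neq\emptyset}K_0^t(\{j\},B)\,\mathrm{Cov}(s_i,1-H_B)\le(1-r_i)\,(K_0^tf)(\{j\}),
\]
and $f(\{j\})=r_j$ gives the covariance bound.

\emph{Lower bound.} We may assume $r_{\max}+\Lambda p<1$. The number $(K_0^t\one)(\{j\})$ is the probability that the cluster of $(j,t)$ reaches time $0$ and contains no input at times $1,\dots,t$.

Fix a path $\omega$ from $(i,0)$ to $(j,t)$. For $1\le n\le t$, let $D_n$ be the cluster, within positive times, of its vertex at time $n$ after its other vertices are deleted. Let $G_n$ be the event that no vertex of $D_n$ has an input spike or receives an open edge from $\omega$, other than an edge of $\omega$ itself. Each vertex has at most one such edge. Given $D_n$, a vertex of neuron $l$ therefore violates $G_n$ with probability at most $(1+p/h_{\min})h_l$, independently of the others. By~\eqref{eqConc},
\[
 \Pb(G_n^c)\le(1+p/h_{\min})\,\Pb(D_n\text{ contains an input spike})\le r_{\max}+\Lambda p .
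\]
The events $G_n$ are decreasing and do not depend on the edges of $\omega$. If they all occur and $\omega$ is open, then the cluster of $(j,t)$ contains no input at positive times, and $\omega$ is the only open path from $(i,0)$ to $(j,t)$. These events are thus disjoint for different $\omega$, and Harris' inequality gives
\[
 (K_0^t\one)(\{j\})\ge(M^t)_{ij}\,(1-r_{\max}-\Lambda p)^t .
\]
Finally, the union bound $r_j\le h_j+\sum_ir_ip_{ij}$ gives $rM\ge(1-\delta_{\max})r$, so $M$ has spectral radius at least $1-\delta_{\max}$. Maximize over $i,j$, take $t$-th roots and let $t\to\infty$.
\end{proof}

\section{Synchronous input}\label{appSync}

Let every neuron have $k\ge2$ incoming synapses with the fixed mean-field probability $m/k$, where $m=1-1/\Lambda$ and $\Lambda=r/h\ge2$. In each step, independently with probability $h$, activate all neurons together. Let $\theta_n$ be the largest firing probability $n$ steps after such a pulse, in the absence of further input. Harris' inequality gives
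\[
 \theta_{n+1}\le1-(1-m\theta_n/k)^k\le m\theta_n-\frac{(m\theta_n)^2}{4}\le\frac{m\theta_n}{1+m\theta_n/4}.
\]
Hence $\theta_n\le4/(n+4)$ and $\theta_{n+1}\le m\theta_n$. Use the first bound up to $n=\lceil\Lambda\rceil$ and the second afterwards. Every stationary rate is then at most
\[
 h\sum_{n\ge0}\theta_n\le4h\,(1+\ln\Lambda).
\]
For large $\Lambda$ this is much smaller than the target $r=\Lambda h$, however weak the individual synapses are.

\end{document}
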